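# INFERENCE ON COUNTERFACTUAL DISTRIBUTIONS WITHOUT RANK PRESERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional quantiles inherit the linearity or smoothness of individual responses when response curves do not cross. We determine what is lost when they do. Suppose that $d$ policy variables are exogenous given controls, with a known conditional density bounded above and below. Suppose also that individual responses have uniformly bounded Hölder smoothness $s\ge1$ and that counterfactual outcomes have bounded densities. With no other restriction on heterogeneity, the pointwise minimax rate for a counterfactual distribution function is $n^{-s/(2s+d)}+n^{-1/(d+1)}$. Hence rank preservation does not improve the rate when $d=1$. For linear responses with bounded slopes, one policy variable and an interior policy value, the rate is $\sqrt{\log n/n}$, whereas methods that use one threshold at a time cannot beat $n^{-1/3}$. Without controls, and under continuity conditions, we obtain the exact minimax constant and a normal limit. Finally, in the linear model with bounded random coefficients, we construct confidence sets for the distribution of individual effects that are valid in finite samples without rank preservation. If the regressors cover their domain and ranks are in fact preserved, these sets shrink in Wasserstein distance at the optimal rate $n^{-1/4}$.

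**Key Words:** Counterfactual distribution, rank preservation, random coefficients, quantile regression, minimax rate

**JEL Classification:** C14, C21

## 1. Introduction

People respond differently to the same policy. Two workers with equal wages may gain different amounts from training, and a household that spends less than its neighbor at one price may spend more at another. Economic arguments may suggest that each response is smooth, or roughly linear. They rarely suggest that the responses of different people never cross. Yet the absence of crossing, known as rank preservation, is what transfers the shape of individual responses to the conditional quantiles that we estimate.

Chernozhukov, Fernández-Val, and Melly (2009, CFM hereafter) give a general theory of inference on counterfactual distributions. Its input is a root-$n$ estimator of the conditional distribution. In their leading example, $Y=X'\beta(U)$, responses are linear and are ordered by a scalar $U$. To recover the distribution of individual effects, they impose rank preservation explicitly. Once responses cross, conditional quantiles can have kinks even though every response is linear, and neither part of this analysis applies.

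We study both problems without rank preservation and obtain three results.

First, consider a policy that fixes $d$ exogenous continuous variables. We assume a known design density bounded above and below, responses in a Hölder ball of order $s\ge1$, and bounded counterfactual densities. The pointwise minimax rate is then
$$n^{-s/(2s+d)}+n^{-1/(d+1)}.$$
The first term is the usual rate for the mean, and it is present even in a location model. The second is the price of crossing. It has no effect on the rate when $d=1$, although the conditional distribution may be no better than Lipschitz in the policy variable. We also find the exact rates under uniform loss.

Second, for linear responses with bounded slopes, $d=1$ and an interior policy value, the rate is $\sqrt{\log n/n}$. Dropping the ordering from linear quantile regression therefore costs only a logarithmic factor. If the outcome is also linear in a fixed number of bounded controls, with bounded slopes and coefficients independent of the regressors, the design density may be unknown and arbitrarily rough. This costs at most a further power of $\log n$.

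Third, in the linear model with bounded random coefficients, the data can certify rank preservation. We give a confidence set for the joint law of the coefficients that is valid for every such law. If the regressors cover their domain, its Wasserstein radius is of order $n^{-1/4}+\tau$, where $\tau$ is the unknown distance from rank preservation. This order is optimal for polynomially small $\tau$. The set yields bands for the distribution of effects and for counterfactuals outside the support of the data.

This paper contributes to the literature on nonparametric conditional distributions. Chaudhuri (1991), Hall, Wolff, and Yao (1999), and Schmidt-Hieber and Zamolodtchikov (2024) obtain rates of the type in Stone (1980) by assuming that the conditional quantile or distribution function is itself smooth. Hoderlein and Mammen (2007) study identification under unrestricted heterogeneity. We are not aware of earlier minimax results that place smoothness only on the individual responses.

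Our paper is also related to work on random coefficients, including Beran and Hall (1992), Beran (1995) on prediction, and Hoderlein, Klemelä, and Mammen (2010). The closest paper is Gaillac and Gautier (2022), who show that recovering the coefficient density from bounded regressors is severely ill-posed. Like them, we use the fact that bounded slopes make the conditional characteristic function band-limited. Escanciano (2020) establishes irregular identification of coefficient distribution functions. Heckman, Smith, and Clements (1997) and Liang (2026) obtain distributions of effects by restricting the dependence between potential outcomes. Our confidence set instead rests on a quantitative version of a known fact: the law of a sum can force its terms to be comonotone (Cheung, 2010).

Several tools are borrowed. Sinc kernels and $\log n/n$ risks appear for analytic functions in Golubev, Levit, and Tsybakov (1996). Our balancing weights follow the idea of Hirshberg and Wager (2021). The use of convexity to obtain adaptive confidence statements is in the spirit of Dümbgen (2003), and nearly invisible perturbations are familiar from limited-angle tomography (Natterer, 1986).

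Section 2 describes the models and procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methods for Counterfactual Analysis with Crossing Responses

### 2.1. Responses and counterfactual outcomes

Each unit has a random response function $t\mapsto Y(t)$ on $\mathcal T=[-1,1]^d$, policy variables $D\in\mathcal T$, and controls $W$. We observe $n$ independent copies of $(Y,D,W)$, where $Y=Y(D)$.

**Condition X.** *$Y(\cdot)$ is independent of $D$ given $W$. The conditional density of $D$ satisfies $0<\underline p\le p(t|w)\le\bar p<\infty$ on $\mathcal T$.*

**Condition R.** *For every $t$, $Y(t)$ has a density $f_t\le M$. One of the following holds almost surely.*

- *Smooth responses of order $s\in[1,\infty)$. With $s_0=\lceil s\rceil-1$, the partial derivatives of $Y(\cdot)$ of orders $1,\dots,s_0$ are bounded by $L$. Those of order $s_0$ are Hölder continuous in $\ell_1$ distance, with exponent $s-s_0$ and constant $L$.*
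- *Linear responses. $Y(t)=A+B't$ with $|B|_\infty\le L$.*

The heterogeneity may be infinite-dimensional, and $(A,B)$ need not have a joint density. As in the main text of CFM, we first treat the covariate distribution as known. Section 3.4 relaxes this.

### 2.2. Parameters and risks

Setting $D=t_0$ for everyone produces the distribution
$$F(y)=\Pr\{Y(t_0)\le y\}=\int F_{Y|D,W}(y|t_0,w)\,dF_W(w).$$
This is the counterfactual (2.4) of CFM for the covariate law $\delta_{t_0}\otimes F_W$. That law is singular with respect to the observed one, so ordinary reweighting is unavailable.

Fix a nondegenerate compact interval $\mathcal Y$, a point $y_0\in\mathcal Y$, and the law of $(D,W)$. The pointwise and uniform minimax risks are
$$R_n=\inf_{\widehat F}\sup\big\{E(\widehat F(y_0)-F(y_0))^2\big\}^{1/2},\qquad R_n^\infty=\inf_{\widehat F}\sup E\sup_{y\in\mathcal Y}|\widehat F(y)-F(y)|.$$
The outer suprema are over all laws that satisfy Conditions X and R.

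### 2.3. A multiscale policy estimator

Let $S$ be an infinitely differentiable distribution function supported on $[-1,1]$. Put
$$\psi_0=S,\qquad \psi_j(z)=S(2^jz)-S(2^{j-1}z)\quad(j\ge1).$$

Let $P_i$ denote the Legendre polynomials. On $[0,1]$, the kernel $\sum_{i<m}(2i+1)P_i(-1)P_i(2u-1)$ reproduces the value at zero of every polynomial of degree less than $m$. Let $\kappa$ be the product of $d$ such kernels, reflected so that $t_0+\operatorname{supp}\kappa\subset\mathcal T$. Then $|\kappa|\le m^{2d}$. With $\kappa_h=h^{-d}\kappa(\cdot/h)$, define
$$\widehat F(y)=\sum_{j=0}^J\frac1n\sum_{i=1}^n\frac{\kappa_{h_j}(D_i-t_0)}{p(D_i|W_i)}\,\psi_j(y-Y_i).\tag{2.1}$$

Each resolution of the outcome has its own bandwidth. Take $m=\max(3,\lceil s\rceil)$. Let $n_j=n$ for pointwise loss and $n_j=n/(j+1)$ for uniform loss. Let $J$ be the largest integer with $2^{J(d+1)}\le n_J$. Writing $K=2^j$, set
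$$h_j=\min\Big\{(n_jK)^{-1/(2s+d)},\ K^{-1}(K^{d+1}/n_j)^{1/(2m+d)}\Big\}.\tag{2.2}$$

### 2.4. A confidence set for the distribution of effects

For individual effects we consider the linear model in $k$ regressors.

**Condition L.** *$Y_i=A_i+B_i'X_i$, where $X_i\in[-1,1]^k$. Given the regressors, the pairs $(A_i,B_i)$ are i.i.d. with a law $\mu_0$ on $\Theta=[-L,L]^{1+k}$ that does not depend on the regressors.*

Partition $[-1,1]^k$ into cubes $I$ of side $1/8$. For a law $\mu$ on $\Theta$, let
$$T_n(\mu)=\max_I\sup_{(a,b)\in\Theta}\Big|\frac1n\sum_{i:X_i\in I}\Big\{(Y_i-a-b'X_i)_+-E_\mu\big(A-a+(B-b)'X_i\big)_+\Big\}\Big|.$$
The confidence set is
$$\mathcal C_n=\{\mu:T_n(\mu)\le c_\alpha/\sqrt n\},\qquad c_\alpha=8(k+1)L4^k/\alpha.\tag{2.3}$$

For $V=v_0A+v'B$, minimizing and maximizing $\mu\{V\le y\}$ over $\mathcal C_n$ gives a band for the distribution of $V$. Both problems are linear in $\mu$. The choice $V=B_j$ gives the effect of a unit change in regressor $j$. The choice $V=A+B'x$ gives the counterfactual outcome at any $x$, inside or outside the support.

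Let $\mathcal G$ be the set of maps $\gamma:[-L,L]\to[-L,L]^k$ with $|\gamma(a)-\gamma(a')|_1\le|a-a'|$, and put
$$\tau(\mu)=\inf_{\gamma\in\mathcal G}\big(E_\mu|B-\gamma(A)|_1^2\big)^{1/2}.$$
Two responses $a+b'x$ and $\tilde a+\tilde b'x$ are ordered on $[-1,1]^k$ exactly when $|b-\tilde b|_1\le|a-\tilde a|$. Thus $\tau(\mu)=0$ describes linear quantile regression with rank preservation. The set $\mathcal C_n$ does not use $\tau$.

## 3. Rates, Limit Distribution, and Inference Theory

Constants $c,C>0$ may depend on the dimensions, the constants in the conditions, $t_0$, $\mathcal Y$, and $\alpha$. They do not depend on $n$ or on the unknown law. We write $\asymp$ for two-sided bounds with such constants.

### 3.1. Basic principles

A feature of the distribution at resolution $1/K$ involves a fraction $O(1/K)$ of the units. A unit's outcome moves by $O(1/K)$ across a window of width $1/K$ in $t$, and it moves smoothly whether or not it crosses other units. A high-order kernel on a window of about this width therefore has little bias. Its variance is of order $K^{d-1}/n$. When $d=1$, each doubling of the resolution costs only $1/n$. When $d\ge2$, the finest resolution dominates.

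The confidence set uses a different principle. For any affine function $l$, the map $x\mapsto(A+B'x-l(x))_+$ is convex. It is affine on the cube only if the unit does not cross $l$. Convexity cannot cancel across units, so crossings are visible in conditional means.

### 3.2. Minimax rates for counterfactual distributions

Our first main result gives the price of crossing.

**Theorem 1 (Minimax rates).** *Suppose that Conditions X and R hold and that $p$ is known.*

*(i) For smooth responses of order $s$ and any $t_0\in\mathcal T$,*
$$R_n\asymp n^{-s/(2s+d)}+n^{-1/(d+1)},\qquad R_n^\infty\asymp n^{-s/(2s+d)}+(\log n/n)^{1/(d+1)}.$$
*The estimator (2.1) attains these rates. The lower bound $n^{-s/(2s+d)}$ already holds in a location model.*

*(ii) For linear responses, $d\ge2$, and any $t_0\in\mathcal T$, we have $R_n\asymp n^{-1/(d+1)}$ and $R_n^\infty\asymp(\log n/n)^{1/(d+1)}$.*

*(iii) For linear responses, $d=1$, and interior $t_0$, we have $R_n\asymp\sqrt{\log n/n}$ and $R_n^\infty\asymp(\log n)/\sqrt n$.*

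*(iv) Any estimator of $F(y_0)$ that uses the outcomes only through $1\{Y_i\le y_0\}$ has worst-case root mean squared error at least $cn^{-1/(d+2)}$, even for linear responses.*

Location models preserve ranks. Part (i) therefore shows that assuming rank preservation does not improve the pointwise rate when $d=1$, or when $d\ge2$ and $s\le d/(d-1)$. Part (iv) applies to distribution regression with any link, basis, or smoother. The optimal rate requires pooling information across thresholds.

### 3.3. Exact risk and limit distribution

**Theorem 2 (One policy variable).** *Suppose that Conditions X and R hold with linear responses, $d=1$, and no controls. Let $t_0$ be interior, and let $p$ be known and continuous at $t_0$. Then*
$$\lim_{n\to\infty}\frac n{\log n}R_n^2=\frac{LM}{2\pi^2p(t_0)}.$$
*The sample average $\widetilde F(y_0)$ defined in (B.1) attains this limit. For any fixed law such that $(t,y)\mapsto f_t(y)$ is continuous and positive at $(t_0,y_0)$,*
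$$\sqrt{\frac n{\log n}}\,\big(\widetilde F(y_0)-F(y_0)\big)\Rightarrow N\Big(0,\frac{L\,f_{t_0}(y_0)}{2\pi^2p(t_0)}\Big),$$
*and the usual $t$-statistic for this sample average is asymptotically standard normal.*

### 3.4. Unknown covariate distributions

When the model is linear in all regressors, no estimate of $p$ is needed.

**Theorem 3 (Unknown design).** *Let $Y(t)=A+B't+\Gamma'W$. Suppose that $W$ lies in a cube $[-1,1]^{d_W}$ of fixed dimension, that $(A,B,\Gamma)$ is independent of $(D,W)$, and that $|B|_\infty,|\Gamma|_\infty\le L$. Under Conditions X and R, for any $t_0\in\mathcal T$, there is an estimator that uses only the data, $L$, and $\underline p$, and satisfies*
$$E|\check F(y_0)-F(y_0)|\le C(\log n)^Cn^{-1/(d+1)}.$$

The exponent depends on the number of variables fixed by the policy, and not on the number of controls.

### 3.5. Inference on the distribution of effects

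Let $\mathsf W$ be the Wasserstein distance of order one for the $\ell_1$ norm. Probabilities in this subsection are conditional on the regressors. To bound the width of the band for $V=v_0A+v'B$, normalize $|v_0|+|v|_1=1$ and consider the following condition.

**Condition S.** *Under $\mu_0$, $B=\gamma(A)$ for some $\gamma\in\mathcal G$, and $A$ has a density bounded by $M$. With $V_0(a)=v_0a+v'\gamma(a)$, the set $\{a\in[-L,L]:|V_0(a)-y|\le r\}$ has length at most $Mr$ for all $y$ and $r>0$.*

The last requirement holds, for some $M$, if $V_0$ has finitely many monotone pieces with slopes bounded away from zero. Like the conditions in Appendix C of CFM, it excludes constant effects.

**Theorem 4 (Inference without assuming rank preservation).** *Suppose that Condition L holds.*

*(i) For every $\mu_0$, every design, and every $n$, $\Pr\{\mu_0\in\mathcal C_n\}\ge1-\alpha$.*

*(ii) Suppose that each cube $I$ contains at least a fixed fraction $\varpi>0$ of the observations. Whenever $\mu_0\in\mathcal C_n$,*
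$$\sup_{\mu\in\mathcal C_n}\mathsf W(\mu,\mu_0)\le C\{n^{-1/4}+\tau(\mu_0)\}.$$
*If Condition S also holds, then on the same event*
$$\sup_{\mu\in\mathcal C_n}\sup_y|\mu\{V\le y\}-\mu_0\{V\le y\}|\le Cn^{-1/4}.$$
*Here $C$ also depends on $\varpi$.*

*(iii) Let $\alpha\le1/4$ and $0\le\tau_n\le n^{-\beta}$ for a fixed $\beta>0$. For all large $n$ there is a law $\mu_0$ with $\tau(\mu_0)\le\tau_n$ and the following property. For any design, any confidence set with coverage $1-\alpha$ for all laws on $\Theta$ contains, with $\mu_0$-probability at least $1/4$, two laws whose distributions of $B_1$ are at least $c(n^{-1/4}+\tau_n)$ apart in both Wasserstein and Kolmogorov distance. Here $c$ also depends on $\beta$. If $\tau_n=0$, then $\mu_0$ can be a fixed location-scale model that satisfies Condition S for $V=B_1$ and some $M$.*

Assuming rank preservation gives CFM bands of width $n^{-1/2}$. Assuming only linear responses with bounded coefficients gives width $n^{-1/4}$ when Condition S happens to hold, and retains coverage when it fails. The design condition permits discrete regressors.

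## 4. Conclusion

Smoothness of individual responses is useful for distributional policy analysis even when conditional quantiles do not inherit it. Under our conditions, with one policy variable, crossing costs nothing in rate for smooth responses and only logarithms for linear ones. Linearity also lets the data verify the rank preservation that distributions of effects usually assume.

The results treat dimensions as fixed and use known bounds on smoothness or coefficients. The logarithmic factor in Theorem 3 and the critical value in (2.3) are not optimized.

## Appendix A. Proof of Theorem 1, Parts (i), (ii), and (iv)

### A.1. Auxiliary results

We use two published results.

*Maximal inequality* (Chernozhukov, Chetverikov, and Kato, 2014, Corollary 5.1). Let $\mathcal H$ be a pointwise measurable class of VC type with bounded envelope $\bar H$, and suppose $\sup_{\mathcal H}Ph^2\le\sigma^2\le P\bar H^2$. With $\lambda=1+\log(\|\bar H\|_{P,2}/\sigma)$,
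$$E\sup_{\mathcal H}|(\mathbb P_n-P)h|\le C\big(\sigma\sqrt{\lambda/n}+\|\bar H\|_\infty\lambda/n\big),\tag{A.1}$$
where $C$ depends only on the VC characteristics.

*Testing bounds* (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that the parameters of sample laws $\mathbb Q_0,\dots,\mathbb Q_N$ are pairwise at least $\delta$ apart. Then every estimator has error at least $\delta/2$, with probability bounded away from zero, under one of these laws, in either of two cases:

- $N=1$ and $\mathrm{KL}(\mathbb Q_1,\mathbb Q_0)\le C$;
- $N\ge2$ and $\max_i\mathrm{KL}(\mathbb Q_i,\mathbb Q_0)\le(\log N)/10$.

### A.2. Upper bounds

Fix $j\le J$, and write $K=2^j$ and $h=h_j$. By (2.2), $Kh\le1$. By Condition X, the $j$th term of (2.1) has mean
$$E\int\kappa(u)\,\psi_j\big(y-Y(t_0+hu)\big)\,du.$$

For $j\ge1$, $\psi_j$ vanishes outside $[-2/K,2/K]$. Hence both the integrand and $\psi_j(y-Y(t_0))$ vanish outside the event
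$$\mathcal E=\{|Y(t_0)-y|\le(2+dL)/K\},$$
and $\Pr(\mathcal E)\le C/K$. For $j=0$, let $\mathcal E$ be the whole space.

On $\mathcal E$, replace $Y(\cdot)$ by its Taylor polynomial $T$ of degree $s_0$ at $t_0$. This changes the integral by at most $CKh^s$. The derivatives of order $m$ of $u\mapsto\psi_j(y-T(t_0+hu))$ are bounded by $C(Kh)^m$, and $\kappa$ reproduces polynomials of lower degree. The bias of the $j$th term for $E\psi_j(y-Y(t_0))$ is therefore at most
$$C\{h^s+K^{-1}(Kh)^m\}.$$

Each summand has second moment at most $Ch^{-d}\Pr(\mathcal E)\le C/(Kh^d)$. The standard deviation of the $j$th term is thus at most $C(nKh^d)^{-1/2}$.

For uniform loss, the translates of a monotone function form a VC class. We apply (A.1) with envelope $|\kappa_h|/p$, whose second moment is of order $h^{-d}$. Then $\lambda\le C(j+1)$, and the expected supremum of the centered $j$th term is at most
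$$C\{(n_jKh^d)^{-1/2}+(n_jh^d)^{-1}\}.$$
The first term dominates if $K\le n_jh^d$. This inequality holds for the second bandwidth in (2.2) because $K^{d+1}\le n_j$. It holds for the first because $K\le n_j^{1/(d+1)}\le n_j^{s/(s+d)}$.

Substituting (2.2), the error of the $j$th term under either loss is at most
$$C\big\{(n_jK)^{-s/(2s+d)}+K^{-1}(K^{d+1}/n_j)^{m/(2m+d)}\big\}.$$
The first parts sum to at most $Cn^{-s/(2s+d)}$. In the second parts, the exponent of $K$ is $\{(d-1)m-d\}/(2m+d)$.

- If $d\ge2$, this exponent is positive, and the sum is at most $C2^{-J}$.
- If $d=1$, it is negative, and the sum is at most $Cn^{-m/(2m+1)}\le Cn^{-s/(2s+1)}$.

Finally, $\sum_{j\le J}\psi_j(z)=S(2^Jz)$ and
$$|ES(2^J(y-Y(t_0)))-F(y)|\le2M2^{-J}.\tag{A.2}$$
This proves the upper bounds in (i). Those in (ii) follow by taking $s=2$, because $2/(4+d)\ge1/(d+1)$ when $d\ge2$. ∎

### A.3. Lower bounds

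Take $Y(\cdot)$ independent of $(D,W)$. The marginal density of $D$ is at most $\bar p$.

**Location model.** Let $A$ be normal with mean $y_0$ and density at most $M$. Compare $Y(t)=A$ with $Y(t)=A+ch^s\phi((t-t_0)/h)$, where $\phi$ is smooth and compactly supported, with $\phi(0)=1$. For small $c$, both satisfy Condition R. The values of $F(y_0)$ differ by a quantity of order $h^s$, and the divergence is at most $Cnh^{2s+d}$. Take $h=n^{-1/(2s+d)}$.

**Crossing lines.** Let $Y(t)=A+B'(t-t_0)$, with $A$ and $B$ independent. Give $B$ a smooth radial density supported in the ball of radius $L$. Let $F_*$ have a continuous positive density bounded by $M/2$.

Choose $H\in C_c^\infty(-1,1)$ with $H(0)=1$ and vanishing moments of orders $0,\dots,d-1$. A suitable $d$th derivative of a bump function has these properties. For $y_1\in\mathcal Y$, give $A$ the distribution function
$$F_*(\cdot)+cK^{-1}H(K(\cdot-y_1)).$$
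For small $c$, this law belongs to every class in Condition R.

For $v\ne0$, $B'v$ has density $|v|^{-1}\rho_1(\cdot/|v|)$, where $|v|$ is the Euclidean norm and $\rho_1\in C_c^\infty$. Taylor's formula for $\rho_1$ and the vanishing moments give
$$|EH(z-B'v)|+|EH'(z-B'v)|\le C(1+|v|)^{-d-1}1\{|z|\le1+L|v|\}.\tag{A.3}$$

Put $v=K(t-t_0)$. The perturbation changes $f_t(y)$ by $cEH'(K(y-y_1)-B'v)$. This change is supported in a fixed compact set, on which the unperturbed density is bounded below. By (A.3), the chi-square divergence of one observation is at most
$$Cc^2K^{-d-1}\int(1+|v|)^{-2d-1}dv\le Cc^2K^{-d-1}.$$
The value $F(y_1)$ changes by $c/K$.

The pointwise bound follows with $y_1=y_0$ and $K=n^{1/(d+1)}$. For the uniform bound, take $K=(n/\log n)^{1/(d+1)}$ and centers $y_1$ spaced $2/K$ apart. Their number is of order $K$, so the testing bound applies for small $c$.

For (iv), take $y_1=y_0$. The probability $\Pr\{Y\le y_0\mid D=t\}$ is bounded away from zero and one, and it changes by $cK^{-1}EH(-B'v)$. By (A.3), the divergence of one binary observation is at most $CK^{-d-2}$. Take $K=n^{1/(d+2)}$. ∎

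## Appendix B. Proofs of Theorem 2 and Theorem 1(iii)

We take $t_0=0$. The upper bound uses only a symmetric window around $t_0$, and the lower bound uses only boundedness of the domain. Other interior points are therefore handled by shifting and rescaling, which leaves $L/p(t_0)$ unchanged. Write $\ell=\log n$ and $g^*(\xi)=\int g(z)e^{-i\xi z}dz$.

### B.1. The estimator

Let $\Phi$ be the standard normal distribution function. Set
$$K_0=\ell^{1/4},\quad K=\sqrt n/\ell^{1/4},\quad m=\lceil\ell/\sqrt{\log\ell}\rceil,\quad g(z)=\Phi(Kz)-\Phi(K_0z).$$
For $|t|\le1$, define
$$k_m(t)=\sum_{i<m}(i+\tfrac12)P_i(0)P_i(t),\qquad \chi_\xi(t)=\frac{\sin\{(L|\xi|+8\ell)t\}}{\pi t}\,e^{-4\ell t^2},$$
$$\Psi_0(t,z)=k_m(t)\Phi(K_0z),\qquad \Psi_1(t,z)=\frac1{2\pi}\int g^*(\xi)e^{i\xi z}\chi_\xi(t)\,d\xi.$$
With $\Psi=\Psi_0+\Psi_1$, the estimator is
$$\widetilde F(y)=\frac1n\sum_{i=1}^n\frac{\Psi(D_i,y-Y_i)}{p(D_i|W_i)}.\tag{B.1}$$

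Since $g^*(\xi)=(e^{-\xi^2/2K^2}-e^{-\xi^2/2K_0^2})/(i\xi)$, direct integration gives
$$\int|g^*|=O(\ell),\quad\int|\xi g^*|=O(K),\quad\int|g^*|^2=O(K_0^{-1}),\quad\int|\xi||g^*|^2=\ell+o(\ell).\tag{B.2}$$
We also have $|(g^*)'(\xi)|\le C\min(K_0^{-2},\xi^{-2})$.

### B.2. Bias

The kernel $k_m$ reproduces polynomials of degree less than $m$ at zero. Also $\int k_m^2\le Cm$, because $P_i(0)^2\le C/(i+1)$. Fourier inversion gives $\|\Phi^{(m)}\|_\infty\le\sqrt{m!}$. Hence, uniformly in $z$ and $|b|\le L$,
$$\Big|\int_{-1}^1\Psi_0(t,z-bt)\,dt-\Phi(K_0z)\Big|\le C\sqrt m\,\frac{(K_0L)^m}{\sqrt{m!}}=o(n^{-1}).$$

For a standard normal $N$,
$$\int_{\mathbb R}\chi_\xi(t)e^{-i\xi bt}dt=\Pr\{|\xi b+\sqrt{8\ell}\,N|\le L|\xi|+8\ell\}=1-O(n^{-4}).$$
The region $|t|>1$ contributes $O(n^{-4})$. By (B.2),
$$\int_{-1}^1\Psi_1(t,z-bt)\,dt=g(z)+O(\ell n^{-4}).$$
Thus $E\widetilde F(y)=E\Phi(K(y-A))+o(n^{-1})$. The bias is $O(1/K)=o(\sqrt{\ell/n})$, uniformly in $y$ and in the law.

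### B.3. Variance and normality

We have $\int_{-1}^1\chi_\xi^2=L|\xi|/\pi+O(\ell)$. Plancherel's identity and (B.2) give
$$\iint\Psi_1^2\,dz\,dt=(1+o(1))\frac{L\ell}{2\pi^2}.\tag{B.3}$$
Moreover, $|t\chi_\xi(t)|\le1$ and $|\partial_\xi\chi_\xi(t)|\le L$. A second use of Plancherel's identity gives
$$\iint(t^2+z^2)\Psi_1^2\le C\int|g^*|^2+C\int|(g^*)'|^2(|\xi|+\ell)=o(\ell).\tag{B.4}$$
Hence the mass in (B.3) concentrates at the origin. The second moment of $\Psi_0/p$ is $O(m)=o(\ell)$, and the mean of $\Psi/p$ is bounded.

Without controls, the second moment of $\Psi_1/p$ equals
$$\iint\Psi_1(t,z)^2\,\frac{f_t(y_0-z)}{p(t)}\,dz\,dt.$$
By (B.3) and (B.4), this is at most $(1+o(1))LM\ell/\{2\pi^2p(0)\}$, uniformly in the law. This proves the upper bound in Theorem 2. Under the continuity assumption, it is asymptotic to $Lf_0(y_0)\ell/\{2\pi^2p(0)\}$.

By (B.2), $\|\Psi\|_\infty=O(K)=o(\sqrt{n\ell})$. The Lindeberg condition follows. By Chebyshev's inequality, so does ratio consistency of the sample variance.

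With controls, $p\ge\underline p$ still bounds the second moment by $C\ell$. The function $\Psi$ is $O(n)$-Lipschitz in $z$. Bernstein's inequality on a grid of mesh $n^{-2}$ in $\mathcal Y$ therefore gives
$$E\sup_{\mathcal Y}|\widetilde F-E\widetilde F|\le C\big(\sqrt{\ell^2/n}+K\ell/n\big)\le C\ell/\sqrt n.$$
This proves both upper bounds in Theorem 1(iii).

### B.4. Lower bounds

Translate so that $y_0=0$. Fix $\epsilon\in(0,1)$ and $0<r<1/(6M)$. Let $f_*$ be a continuous positive density that is at most $(1-\epsilon)M$ and equals this value on $[-3r,3r]$. Now put $K=\sqrt n/\ell$ and
$$H(a)=\min\{1,\ \log_+(r/|a|)/\log K\}.$$

Let $A$, $B$, and $(D,W)$ be independent. Take $B$ uniform on $[-L,L]$, and give $A$ the density $f_*+\theta H'$, where $|\theta|\le\ell/\sqrt n$. Since $\|\theta H'\|_\infty\le1/(r\log K)\to0$, Condition R holds for large $n$. Also $F(0)$ equals $\theta$ plus a known constant.

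Integration by parts gives
$$H^*(\xi)=\frac{2\{\operatorname{Si}(r\xi)-\operatorname{Si}(r\xi/K)\}}{\xi\log K},$$
where $\operatorname{Si}$ is the sine integral. Using $\operatorname{Si}(u)=O(u)$ at zero and $\operatorname{Si}(u)=\pi/2+O(1/u)$ at infinity, we obtain
$$\int|\xi||H^*|^2=(1+o(1))\frac{2\pi^2}{\log K}.$$

The derivative of $f_t$ in $\theta$ is $\eta_t(y)=EH'(y-tB)$. By Plancherel's identity,
$$\iint_{\mathbb R^2}\eta_t(y)^2\,dy\,dt=\frac1{2\pi}\int\xi^2|H^*|^2\int\frac{\sin^2(L\xi t)}{(L\xi t)^2}\,dt\,d\xi=(1+o(1))\frac{2\pi^2}{L\ell}.\tag{B.5}$$
For fixed $\delta>0$, the region $|t|>\delta$ contributes at most $C_\delta\|H\|_2^2=O(\ell^{-2})$.

The densities $f_t$ are bounded below on the support of $\eta_t$. For $|t|\le r/L$, they equal $(1-\epsilon)M+o(1)$ there. In the setting of Theorem 2, the Fisher information of one observation therefore satisfies
$$\sup_\theta\mathcal I(\theta)\le(1+o(1))\frac{2\pi^2p(0)}{(1-\epsilon)ML\ell}.$$

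The van Trees inequality (Gill and Levit, 1995) bounds the maximal mean squared error on $|\theta|\le T$ from below by $(n\sup\mathcal I+\pi^2/T^2)^{-1}$. Here $T^{-2}=n/\ell^2=o(n/\ell)$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof of Theorem 2. Replacing $p(0)$ by $\bar p$ gives the pointwise lower bound in Theorem 1(iii).

For uniform loss, translate $H$ to centers spaced $rK^{-1/2}$ apart in $\mathcal Y$. There are at least $c\sqrt K$ centers. Each translate equals one at its own center and is at most $1/2$ at the others. Take $\theta=c_1\ell/\sqrt n$. By (B.5), each sample divergence from $\theta=0$ is at most $Cc_1^2\ell$. The testing bound applies for small $c_1$. ∎

## Appendix C. Proof of Theorem 3

Write $a\lesssim b$ for $a\le C(\log n)^Cb$. Take $m=\lceil\log n\rceil+1$. Let $S$ now be the distribution function of a sum of $m$ independent uniform variables on $[-1/m,1/m]$, so that $\|S^{(i)}\|_\infty\le m^i$ for $i\le m$. Define $\psi_j$ and $\kappa$ as in Section 2.3.

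Choose $J$ with $2^J\le n^{1/(d+1)}<2^{J+1}$. For $K=2^j$, put
$$h=K^{-1}\min\{1,(e^2dL)^{-1}\},\qquad r_j=\sqrt{K^{d-1}/n}\le n^{-1/(d+1)}.$$

**Weights.** Let $\theta=(a,b,g)$ range over $a\in\mathbb R$ and $|b|_\infty,|g|_\infty\le L$. Put $z_i=a-b't_0-g'W_i$ and
$$\Delta_j(\omega,\theta)=\frac1n\sum_i\big\{\omega_i\psi_j(z_i-b'(D_i-t_0))-\psi_j(z_i)\big\}.$$
Set $\widehat q_0=1$ and, for $j\ge1$,
$$\widehat q_j(\theta)=\frac1n\sum_i\min\{1,(3+dL-K|z_i|)_+\}.$$
Let $(\omega_{ij})_{i\le n}$ minimize
$$\sup_\theta\frac{|\Delta_j(\omega,\theta)|}{1+K\widehat q_j(\theta)}\quad\text{subject to}\quad|\omega_i|\le|\kappa_h(D_i-t_0)|/\underline p.\tag{C.1}$$
Define $\check F(y_0)$ as $\sum_{j\le J}n^{-1}\sum_i\omega_{ij}\psi_j(y_0-Y_i)$, truncated to $[0,1]$.

**Value of the program.** The weights $\omega_i^o=\kappa_h(D_i-t_0)/p(D_i|W_i)$ are feasible. For these weights the summands of $\Delta_j$ are i.i.d. By Taylor's formula, their mean is bounded in absolute value by
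$$2m^{2d}(mKhdL)^m/m!\le2m^{2d}e^{-m}\lesssim1/n.$$
Put $q_j=E\widehat q_j$. The summands are $\lesssim K^d$ in absolute value, and their second moment is $\lesssim K^dq_j$.

By Bernstein's inequality, outside an event of probability at most any prescribed negative power of $n$,
$$|\Delta_j(\omega^o,\theta)|\lesssim\sqrt{K^dq_j/n}+K^d/n\lesssim r_j(1+Kq_j),\qquad q_j\le2\widehat q_j+C\log n/n.$$
Outside a bounded range of $a$, these quantities depend on $\theta$ only through the sign of $a$. Inside that range, their Lipschitz constants are polynomial in $n$. A union bound over $j$ and over a net of polynomial size shows that, with probability at least $1-1/n$, the value of (C.1) is $\lesssim r_j$ for every $j$. This event depends only on the design.

**Error.** Given the design, the $j$th term of the estimator has mean
$$\frac1n\sum_iE[\psi_j(y_0-Y_i(t_0))\mid W_i]+E_{A,B,\Gamma}\,\Delta_j\big(\omega_{\cdot j},(y_0-A,B,\Gamma)\big).$$

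The density bound gives $E\widehat q_j(y_0-A,B,\Gamma)\le C/K$, where the coefficients are drawn independently of the design. The expected absolute value of the second part, on the event above, is therefore $\lesssim r_j$.

The first parts sum to an average of i.i.d. variables in $[0,1]$. By (A.2), this average has expected error $O(n^{-1/2}+2^{-J})$ for $F(y_0)$.

Finally, the constraint in (C.1) and the second-moment calculation in Section A.2 show that the expected conditional variance of the $j$th term is $\lesssim r_j^2$. Summing over $j$ proves the theorem. ∎

## Appendix D. Proof of Theorem 4

### D.1. Coverage

Let $n_I$ count the observations in cube $I$, and let $\varepsilon_i$ be independent random signs. Symmetrization costs a factor of two. Removing the 1-Lipschitz map $z\mapsto z_+$ costs another factor of two, by the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The expected supremum for cube $I$ at $\mu_0$ is therefore at most
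$$\frac4nE\sup_{(a,b)\in\Theta}\Big|\sum_{X_i\in I}\varepsilon_i(Y_i-a-b'X_i)\Big|\le\frac{8(k+1)L\sqrt{n_I}}n.$$
There are $16^k$ cubes, so $\sum_I\sqrt{n_I}\le4^k\sqrt n$. Markov's inequality proves (i). ∎

### D.2. Size of the confidence set

**Lemma 1.** *Let $G$ be convex on $\mathbb R^k$. Suppose that every grid cube in $[-3/4,3/4]^k$ contains a point where $G\le\epsilon$ and a point where $G\ge-\epsilon$. Then $|G|\le3\epsilon$ on $[-1/4,1/4]^k$.*

**Proof of Lemma 1.** Let $x\in[-1/2,1/2]^k$, and let $g$ be a subgradient at $x$. The orthant $\{\tilde x:g_j(\tilde x_j-x_j)\ge0\text{ for all }j\}$ contains one of the stated cubes. On that cube $G\ge G(x)$, so $G(x)\le\epsilon$.

Now let $x\in[-1/4,1/4]^k$, and take $\tilde x$ in its cube with $G(\tilde x)\ge-\epsilon$. Since $2\tilde x-x\in[-1/2,1/2]^k$, convexity gives $-\epsilon\le\{G(x)+\epsilon\}/2$. ∎

**Step 1: bounding crossings.** Let $\mu,\mu_0\in\mathcal C_n$ and $\gamma\in\mathcal G$, and put $\epsilon=2c_\alpha/(\varpi\sqrt n)$. Write $Z_j=|B_j-\gamma_j(A)|$ and $Z=\sum_jZ_j$. For $a\in[-L,L]$, define
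$$U_a(x)=A-a+(B-\gamma(a))'x,\qquad \Lambda(x)=E_{\mu_0}[U_a(x)1\{A>a\}].$$
The function $\Lambda$ is affine. Since $|B-\gamma(a)|_1\le Z+|A-a|$, for $|x|_\infty\le3/4$ we have
$$0\le E_{\mu_0}U_a(x)_+-\Lambda(x)\le e(a):=E_{\mu_0}\big(\tfrac34Z-\tfrac14|A-a|\big)_+.$$
Integration gives $\int e(a)\,da\le\tfrac94E_{\mu_0}Z^2$.

The function $G(x)=E_\mu U_a(x)_+-\Lambda(x)$ is convex. By (2.3), its average over the design points in each cube of $[-3/4,3/4]^k$ is at most $\epsilon+e(a)$ in absolute value. Lemma 1 therefore applies. At $x=0$ it gives
$$|\Delta(a)|\le3\{\epsilon+e(a)\},\qquad\Delta(a):=E_\mu(A-a)_+-E_{\mu_0}(A-a)_+.\tag{D.1}$$

Next take the second difference of $G$ at the origin, with step $1/4$ along coordinate $j$. Use the identity $(u+w)_++(u-w)_+-2u_+=(|w|-|u|)_+$ and the bound $|B_j-\gamma_j(a)|\ge Z_j-|A-a|$. This gives
$$E_\mu(Z_j-5|A-a|)_+\le48\{\epsilon+e(a)\}.\tag{D.2}$$

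**Step 2: Wasserstein distance.** Put $\sigma^2=\epsilon+E_{\mu_0}Z^2$. Since $Z_j\le2L$,
$$\int_{-L}^L(Z_j-5|A-a|)_+\,da\ge Z_j^2/10.$$
Integrating (D.2) gives $E_\mu Z^2\le C\sigma^2$.

Integrating (D.1) gives $\int_{-L}^L|\Delta|\le C\sigma^2$. The function $\Delta$ is 1-Lipschitz and vanishes at $L$. Hence $|E_\mu A-E_{\mu_0}A|=|\Delta(-L)|\le C\sigma$.

Let $\phi$ be 1-Lipschitz, and let $\phi_\sigma$ be its moving average over radius $\sigma$. Then $|\phi-\phi_\sigma|\le\sigma$ and $|\phi_\sigma''|\le1/\sigma$. Taylor's formula at $-L$ yields
$$|E_\mu\phi(A)-E_{\mu_0}\phi(A)|\le2\sigma+|\Delta(-L)|+\sigma^{-1}\int_{-L}^L|\Delta|\le C\sigma.$$

The map $a\mapsto(a,\gamma(a))$ is 2-Lipschitz, so
$$\mathsf W(\mu,\mu_0)\le E_\mu Z+E_{\mu_0}Z+C\sigma\le C\sigma.$$
Taking the infimum over $\gamma$ proves the first claim in (ii).

**Step 3: Kolmogorov distance.** Use the map $\gamma$ of Condition S. Then $e=0$ and $\sigma^2=\epsilon$, and (D.1) extends to all $a\in\mathbb R$. Take difference quotients of $\Delta$ with step $\sigma$. Monotonicity of distribution functions and the density bound give
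$$\sup_a|\mu\{A\le a\}-\mu_0\{A\le a\}|\le M\sigma+6\epsilon/\sigma\le C\sigma.$$

Approximate $1\{V_0(a)\le y\}$ from above and below by applying linear ramps of width $\sigma$ to $V_0(a)$. Because $V_0$ is 1-Lipschitz, Condition S bounds the total variation of each approximation by $M$. It also gives $\mu_0\{|V_0(A)-y|\le\sigma\}\le M^2\sigma$. Integration by parts yields
$$\sup_y|\mu\{V_0(A)\le y\}-\mu_0\{V\le y\}|\le C\sigma.\tag{D.3}$$

Fix $y$ and put $\delta(a)=|V_0(a)-y|$. By (D.3), $\mu\{\delta(A)\le\sigma\}\le C\sigma$. Off this event, $1\{V\le y\}$ and $1\{V_0(A)\le y\}$ can differ only on
$$\mathcal E=\{\max_jZ_j\ge\delta(A)>\sigma\}.$$

Let $w(a)=\max\{\delta(a),\sigma\}^{-2}$. By Condition S, $\int_{-L}^Lw\le2M/\sigma$. On $\mathcal E$, consider the points $a\in[-L,L]$ with $|a-A|\le\delta(A)/10$. They form an interval of length at least $\delta(A)/10$. On that interval,
$$w(a)\ge\{1.1\,\delta(A)\}^{-2},\qquad\max_jZ_j-5|A-a|\ge\delta(A)/2.$$
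Hence, by (D.2),
$$\mu(\mathcal E)\le25\sum_j\int_{-L}^Lw(a)\,E_\mu(Z_j-5|A-a|)_+\,da\le C\epsilon/\sigma=C\sigma.$$
Together with (D.3), this completes the proof of (ii). ∎

### D.3. Optimality

Set all slopes except the first to zero, and write $B$ and $x$ for the first coordinates. Let $A$ have density $f=g^4$, where $g\in C_c^\infty(-L/2,L/2)$ and $g(0)\ne0$. Let $\mu_*$ be the law of $(A,A/2)$. This is a location-scale model, and it satisfies Condition S for $V=B$.

**The alternatives.** Choose an even integer $m\ge6$ with $(m-1)\min(\beta,1/4)>1$. Let $N$ be independent of $A$, with density $\rho(z)\propto\{\sin(z/m)/z\}^m$. Then $\rho^*$ vanishes outside $[-1,1]$, $EN^4<\infty$, and $\Pr\{|N|>u\}\le Cu^{1-m}$.

Put $\sigma=c_0\max(n^{-1/4},\tau_n)$, with $c_0$ small. Let $\nu$ be the law of $(A,A/2+\sigma N)$, and define
$$d\nu_\pm=\{1\pm\cos(2b/\sigma)\}\,d\nu.$$

Consider the image of the complex measure $e^{\mp2ib/\sigma}d\nu$ under $(a,b)\mapsto a+xb$. Its Fourier transform is
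$$f^*(\xi+\zeta/2)\,\rho^*(\sigma\zeta),\qquad\zeta=\xi x\pm2/\sigma.$$
This vanishes unless $|\zeta|\le1/\sigma$. For $|x|\le1$, that inequality forces $|\xi|\ge1/\sigma$ and $|\xi+\zeta/2|\ge|\xi|/2$. In particular, the transform vanishes at $\xi=0$, so $\nu_\pm$ are probability measures. Since $f^*$ decays faster than any power, the densities of $A+xB$ under $\nu_\pm$ and $\nu$ differ by $O(\sigma^m)$, uniformly.

Let $\mu_\pm$ be $\nu_\pm$ conditioned on $|\sigma N|\le L/2$. These laws are supported in $\Theta$, and the conditioning removes mass $O(\sigma^{m-1})$. Hence the laws of one outcome under $\mu_\pm$ and $\nu$ are within $O(\sigma^{m-1})=o(1/n)$ in total variation, uniformly in $x$. The sample laws are within $o(1)$.

**Separation.** The density of $B$ under $\nu$ is bounded below on a fixed neighborhood of zero. The probabilities of $\{0\le B\le\pi\sigma/4\}$ under $\mu_+$ and $\mu_-$ therefore differ by at least $c\sigma$. So do the expectations of the 1-Lipschitz function $(\sigma/2)\cos(2B/\sigma)$. This gives separation in both distances.

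**The case $\tau_n>n^{-1/4}$.** Take $\mu_0=\mu_+$. For small $c_0$, $\tau(\mu_+)\le C\sigma\le\tau_n$. Any valid confidence set contains both $\mu_+$ and $\mu_-$ with probability at least $1-2\alpha-o(1)$.

**The case $\tau_n\le n^{-1/4}$.** Take $\mu_0=\mu_*$. After dividing the outcome by $1+x/2$, we must compare $f$ with $u(a)=Ef(a-\sigma'N)$, where $|\sigma'|\le2\sigma$. The variable $N$ is symmetric and $|f''|\le C\sqrt f$. Taylor's formula gives
$$|u-f|\le C\sigma^2\sqrt f+C\sigma^4.$$

Apply $(\sqrt u-\sqrt f)^2\le(u-f)^2/f$ where $f\ge\sigma^4$, and $(\sqrt u-\sqrt f)^2\le|u-f|$ elsewhere. In both cases the result is at most $C\sigma^4$. The mass of $u$ outside $[-L,L]$ is also $O(\sigma^4)$. Thus $\int(\sqrt u-\sqrt f)^2\le C\sigma^4$.

The sample laws under $\mu_*$ and $\nu$ are therefore within $C\sqrt n\,\sigma^2=Cc_0^2\le1/16$ in total variation. Any valid confidence set contains both $\mu_+$ and $\mu_-$ with $\mu_*$-probability at least
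$$1-2\alpha-\tfrac18-o(1)\ge\tfrac14.$$
This proves (iii). ∎
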